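\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf Linear systems with wide random neural network controllers:\\ Limits of multiplier-based and polynomial-time stability analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a region of attraction (ROA) can be certified for a linear plant with $d$ states under neural network state feedback. The network has fixed depth, width $n=d^p$ with $p>1$, and Gaussian initial weights and steady-state neuron inputs. Training changes the weights slightly, so that the Jacobian equals a well-conditioned stabilizing gain. With high probability and up to logarithmic factors, the ROA contains a ball of radius $\sqrt d$, whereas no test based on neuron-wise sector and slope bounds certifies more than $\sqrt{d/n}$. This includes full-block multipliers and acausal Zames-Falb multipliers of every order. For analytic activations such as $\tanh$, we give quadratic constraints that couple neurons with different biases and certify radius one in polynomial time. If the $k$-th derivative of the activation jumps ($k=1$ for ReLU) and $p$ is large, we certify radius $\sqrt d\,(d/n)^{1/(2k)}$ in polynomial time. Assuming that continuous learning with errors is hard, no polynomial-time method improves this radius by any power of $n$, provided that the number of inputs is at least a power of $d$ or that the method also bounds the overshoot by $n^{o(1)}$.
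\end{abstract}

\section{Introduction}
A neural network (NN) controller in a safety-critical loop needs a guaranteed region of attraction (ROA). A successful way to obtain one is to replace the activation functions by local sector and slope bounds and to solve a linear matrix inequality (LMI) \cite{fazlyab,yin}. Pauli, Gramlich, Berberich and Allg\"ower \cite{pauli} strengthen this test by acausal Zames-Falb multipliers and the full-block multipliers of \cite{fetzer}, so that additional computation buys a larger ROA. They note that biases prevent them from exploiting that all neurons share one activation function, and they ask for more scalable multipliers. It has remained open how much any efficient certificate can achieve.

In this paper, we answer this question for wide NNs that stay close to a Gaussian initialization, as in lazy training \cite{chizat}. The answer depends on the smoothness of the activation function, which sector and slope bounds do not register.

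Recent work provides larger multiplier classes and LMI hierarchies for ReLU \cite{noori,magron}, and shows that the Zames-Falb test is not necessary for absolute stability \cite{kharitenko}. A barrier for layer-wise convex relaxations is studied in \cite{salman}. Exact verification is NP-hard \cite{katz}, also after a worst-case network is randomly perturbed \cite{soltanalian}. These results do not identify the radius that can be certified for a typical network.

Our main result, Theorem~\ref{thm:main}, has three parts. Let $d$ be the state dimension and $n$ the width, and ignore logarithmic factors. First, the true ROA has radius at least $\sqrt d$, but neuron-wise sector and slope bounds certify at most $\sqrt{d/n}$, regardless of filter order and computation time. Second, constraints that use higher derivatives do better in polynomial time. They reach radius one for analytic activations. If the $k$-th derivative jumps and $n$ is a sufficiently large power of $d$, they reach $\sqrt d\,(d/n)^{1/(2k)}$. Third, under a standard lattice assumption, both exponents of the last radius are optimal among all polynomial-time methods. Here we need polynomially many inputs, or else a method that also bounds the overshoot. The proof hides a second equilibrium, or a large transient, in a network that looks Gaussian to every efficient algorithm.

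We build on several earlier ideas. Planting undetectable behavior in a model by continuous learning with errors (CLWE) \cite{bruna}, and the resulting obstacle to certification, are due to \cite{goldwasser}, see also \cite{bogdanov}. The correlation of a ReLU with periodic CLWE labels is used in \cite{dkr} to prove hardness of regression. Our constraints adapt the recursive kernels of \cite{zhang}, Taylor models with symbolic remainders \cite{polar}, and the comparison of empirical with Gaussian moments in \cite{barak}.

Section~\ref{sec:description} formulates the problem, derives the constraints and states the main result. Section~\ref{sec:analysis} treats the true ROA and the two impossibility results. Section~\ref{sec:examples} discusses common activations, and Section~\ref{sec:conclusion} concludes. The remaining estimates are in the appendix.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\calB_r=\{x\mid |x|\le r\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm row}$ are the spectral norm, the Frobenius norm and the largest norm of a row, $S^\dagger$ is the pseudo-inverse, and $S^{\circ q}$ is the entry-wise power. For a polynomial $f$, $[f]$ is the sum of the absolute values of its coefficients. By $a\lesssim b$, we mean $a\le(\log n)^Cb$ for all large $d$, with $C$ independent of $d$. A quantity of norm $\lesssim b$ is denoted by $\Ot(b)$. An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$.

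\section{NN description using quadratic constraints}\label{sec:description}
\subsection{Problem formulation}
Consider the plant $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\bbR^d$, $u_t\in\bbR^{n_u}$ and $1\le n_u\le d$. The controller $u=\NN(x)$ has $l$ hidden layers of width $n$. In the incremental form of \cite{pauli}, it reads
\begin{align*}
w^0&=x,& v^i&=W^{i-1}w^{i-1},\\
w^i&=\phi^i(v^i),& u&=v^{l+1}=W^lw^l,
\end{align*}
where $i=1,\dots,l$ and $\phi^i_j(s)=\varphi(b^i_j+s)-\varphi(b^i_j)$. The numbers $b^i_j\neq0$ are the neuron inputs at the steady state $x=0$. The ROA is the set of all $x_0$ with $x_t\to0$.

\begin{definition}[Activation functions]
A non-affine function $\varphi:\bbR\to\bbR$ has \emph{order} $k\ge1$ if it is $C^{k-1}$, its restrictions to $(-\infty,0]$ and $[0,\infty)$ have bounded continuous derivatives of orders $1,\dots,k+2$, and
$\kappa\coloneqq\varphi^{(k)}(0+)-\varphi^{(k)}(0-)\ne0$.
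It is \emph{analytic} if it extends holomorphically to $|\mathrm{Im}\,z|<1$ with bounded derivative.
\end{definition}

We always assume that $\varphi$ is of one of these two types. Then there is a $\Lambda\ge1$ with $|\varphi'|\le\Lambda$ and
\begin{equation}\label{eq:slope}
|\varphi'(b+s)-\varphi'(b)|\le\Lambda\big(|s|+\mathbf 1\{|b|\le|s|\}\big).
\end{equation}
For order $k$, let $T_b(s)=\sum_{q=1}^k\varphi^{(q)}(b)s^q/q!$. By Taylor's formula, we can choose $\Lambda$ such that also
\begin{equation}\label{eq:taylor}
|\varphi(b+s)-\varphi(b)-T_b(s)|\le\Lambda|s|^k\big(|s|+\mathbf 1\{|b|\le|s|\}\big).
\end{equation}
In the analytic case, Cauchy's estimate allows us to assume $|\varphi^{(q)}(b)|/q!\le\Lambda$ for all $q\ge1$.

With $D^i=\diag(\varphi'(b^i_j))$, the Jacobian of $v^i$ with respect to $w^h$ at the steady state is
\[
H^{i,h}=W^{i-1}D^{i-1}\cdots D^{h+1}W^h,\quad 0\le h<i\le l+1.
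\]
We abbreviate $H^h=H^{l+1,h}$ and write $H^1=GW^1$, where $G=H^2D^2$ for $l\ge2$ and $G=I$ for $l=1$. The residuals $z^i=w^i-D^iv^i$ satisfy
\begin{equation}\label{eq:identity}
v^i=H^{i,0}x+\sum_{1\le h<i}H^{i,h}z^h.
\end{equation}

We fix $l$, $\varphi$ and $p>1$, let $d\to\infty$, and set
\[
n=\lceil d^p\rceil,\qquad \tau=\sqrt{d/n}.
\]

\begin{assumption}[Plant]\label{as:plant}
A gain $K$ is given such that $A_K=A+BK$ is Schur. The matrix $B$ has full column rank, and $\|B\|,\|B^\dagger\|,\|K\|,\|X\|\lesssim1$, where $X-A_K^\top XA_K=I$.
\end{assumption}

\begin{assumption}[Controller]\label{as:nn}
The entries of $b^i$ and of the initial weights $\bar W^0$ and $\bar W^i$, $i\ge1$, are independent with laws $\calN(0,1)$, $\calN(0,1/d)$ and $\calN(0,1/n)$, respectively. A training procedure keeps the $b^i$ and returns weights that w.h.p.\ satisfy $H^0=K$ and
\begin{equation}\label{eq:lazy}
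\|W^0-\bar W^0\|\lesssim1,\qquad\|W^i-\bar W^i\|\lesssim\tau,\quad i\ge1.
\end{equation}
The plant, $K$ and the training are computable in polynomial time.
\end{assumption}

A bar always refers to the initial network. By \eqref{eq:lazy}, every weight matrix may undergo a relative change of order $\tau$, which may depend arbitrarily on the initialization.

\begin{remark}
Such a training procedure exists under Assumption~\ref{as:plant}. By Lemma~\ref{lem:typical} below, the least-norm fit of the output layer, $W^l=\bar W^l+(K-\bar H^0)(D^l\bar H^{l,0})^\dagger$, is one.
\end{remark}

\begin{definition}[Verifier]
A \emph{verifier} is a possibly randomized polynomial-time algorithm that, for every plant and NN, returns an $r\ge0$ such that $\calB_r$ lies in the ROA. It \emph{bounds the overshoot} if, for a fixed factor $n^{o(1)}$, it also guarantees $|x_t|\le n^{o(1)}|x_0|$ for all $t$ and all $x_0\in\calB_r$.
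\end{definition}

Real numbers, including the derivatives of $\varphi$, are understood to be available to polynomially many bits. We suppress this rounding, since our estimates have inverse polynomial slack.

\begin{problem}
Find the largest radius that a verifier can return w.h.p., and compare it with the radius obtained from multipliers.
\end{problem}

Our verifiers use the following standard small-gain argument. Here and in Theorems~\ref{thm:kernel} and~\ref{thm:taylor}, the weights are arbitrary and $K=H^0$.

\begin{lemma}\label{lem:gain}
Let $A_K$ be Schur and $\varepsilon_0=(4\|B\|\|X\|^{3/2})^{-1}$. If
\begin{equation}\label{eq:qc}
|\NN(x)-Kx|\le\varepsilon|x|\qquad\forall x\in\calB_r
\end{equation}
holds with $\varepsilon\le\varepsilon_0$, then the ball of radius $r\|X\|^{-1/2}$ lies in the ROA, and $|x_t|\le\|X\|^{1/2}|x_0|$ on it.
\end{lemma}
\begin{proof}
Let $|x|_X^2=x^\top Xx\ge|x|^2$. We have $|A_Kx|_X\le(1-\frac1{2\|X\|})|x|_X$, hence $|x_{t+1}|_X\le(1-\frac1{4\|X\|})|x_t|_X$ whenever $|x_t|_X\le r$.
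\end{proof}

\subsection{Sector and slope multipliers}
The next definition covers all multipliers for non-repeated nonlinearities at once.

\begin{definition}[Sector-slope test]\label{def:test}
A \emph{sector-slope test} for $\calB_r$ assigns to each neuron an interval that has $0$ in its interior and contains all inputs of that neuron for $x\in\calB_r$, together with sector and slope bounds of $\phi^i_j$ on this interval. It accepts only if the origin remains asymptotically stable whenever the $\phi^i_j$ are replaced by other functions with the same bounds.
\end{definition}

No limit is placed on the computation time. The tests of \cite{yin} and \cite[Theorem~2]{pauli} are of this type, with full-block circle / Yakubovich multipliers and diagonal Zames-Falb multipliers of any order, because their LMIs involve the activations only through these bounds. The multipliers of \cite{pauli} for repeated nonlinearities do not apply, as the $b^i_j$ are distinct.

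\subsection{Kernel constraints for analytic activations}
Let $\varphi$ be analytic and $D^i_q=\diag(\varphi^{(q)}(b^i_j)/q!)$. Starting from $S^1=r^2W^0(W^0)^\top$, we define
\begin{align*}
R^i&=\textstyle\sum_{q\ge2}2^qD^i_q(S^i)^{\circ q}D^i_q,\\
S^{i+1}&=W^i(2D^iS^iD^i+R^i)(W^i)^\top .
\end{align*}

\begin{theorem}[Kernel constraint]\label{thm:kernel}
Suppose that the diagonal entries of $S^1,\dots,S^l$ are at most $1/4$. Then $z^i(z^i)^\top\preceq r^{-2}|x|^2R^i$ on $\calB_r$, and \eqref{eq:qc} holds with
\[
\varepsilon=r^{-1}\textstyle\sum_{i=1}^l\|H^iR^i(H^i)^\top\|^{1/2}.
\]
\end{theorem}
\begin{proof}
Let $c=|x|^2/r^2\le1$, and suppose that $v=v^i$ satisfies $vv^\top\preceq cS^i$, which is true for $i=1$. Then $|v_j|\le1/2$, so $w^i=\sum_{q\ge1}y_q$ with $y_q=D^i_qv^{\circ q}$. The Schur product theorem gives $y_qy_q^\top\preceq cD^i_q(S^i)^{\circ q}D^i_q$, and the Cauchy-Schwarz inequality gives $(\sum y_q)(\sum y_q)^\top\preceq\sum2^qy_qy_q^\top$. Summing over $q\ge2$ bounds $z^i$. Summing over $q\ge1$ yields the hypothesis for $i+1$. The formula for $\varepsilon$ follows from \eqref{eq:identity}.
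\end{proof}

Thus every $P\succeq0$ yields a full-block constraint $(z^i)^\top Pz^i\le r^{-2}\trace(PR^i)|x|^2$ that couples neurons with different biases. The entries of the $q$-th term of $R^i$ are at most $\Lambda^22^{-q}$ in modulus, so $\varepsilon$ can be evaluated in polynomial time.

\subsection{Taylor constraints for activations of finite order}
Let $\varphi$ have order $k$, let $0<r\le1$, and put $\rho=r/\sqrt d$. We define a polynomial surrogate of the NN by $f^1=W^0x$ and $f^{i+1}=W^iT^i(f^i)$, where $T^i$ applies $T_{b^i_j}$ to the $j$-th entry. Let $a=\max\{1,\max_{i,j}[f^i_j]\}$. For $i=1,\dots,l$, with sums over $1\le h<i$, set
\begin{align*}
\delta_i&=r\big(a+\textstyle\sum_h\|H^{i,h}\Theta_h^{1/2}\|_{\rm row}\,\zeta_h\big),\\
\Theta_i&=\Lambda\diag\big(\delta_i+\mathbf 1\{|b^i_j|\le\delta_i\}\big),\\
\beta_i&=\textstyle\sum_h\|\Theta_i^{1/2}H^{i,h}\Theta_h^{1/2}\|\,\zeta_h,\\
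\zeta_i&=\beta_i+a^kr^{k-1}(\trace\Theta_i)^{1/2}.
\end{align*}
This recursion controls how errors propagate through the layers. To obtain the sharp dependence on $d$, we also use that only a few neurons can cross their kinks at the same time. Let $\Omega_i$ be diagonal with entries $\Omega_{ij}=\rho+(1+|b^i_j|/\rho)^{-2}$, and define
\[
N_{i,q}=\min_{c\ge0}\Big(c+\Big[\textstyle\sum_j\Omega_{ij}f^i_j(ry)^{2q}-c|y|^{2q}\Big]\Big),
\]
where the bracket is applied to a polynomial in $y\in\bbR^d$.

\begin{theorem}[Taylor constraint]\label{thm:taylor}
Inequality \eqref{eq:qc} holds with
\begin{align}
\varepsilon={}&dar+\sum_{i=1}^l\|H^i\Theta_i^{1/2}\|\beta_i\label{eq:eps}\\
&+\frac{3\Lambda}{r}\sum_{i=1}^l\|H^i\Omega_i^{1/2}\|\big(N_{i,k}+\rho^{-4}N_{i,k+2}\big)^{1/2}.\nonumber
\end{align}
\end{theorem}
\begin{proof}
Fix $x\in\calB_r$, so that $|f^i_j|\le a|x|$. Put $e^i=v^i-f^i$ and $y^i=\phi^i(f^i)-T^i(f^i)$. Write $\phi^i(v^i)-\phi^i(f^i)=(D^i+E^i)e^i$, where $D^i+E^i$ is the diagonal matrix of secant slopes. As in \eqref{eq:identity},
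\begin{equation}\label{eq:error}
e^i=\textstyle\sum_{1\le h<i}H^{i,h}(E^he^h+y^h).
\end{equation}
Suppose that $|\Theta_h^{-1/2}(E^he^h+y^h)|\le\zeta_h|x|$ for all $h<i$. Then \eqref{eq:error} gives $|v^i_j|,|f^i_j|\le\delta_i$ and $|\Theta_i^{1/2}e^i|\le\beta_i|x|$. By \eqref{eq:slope} and \eqref{eq:taylor}, $|E^i_{jj}|\le(\Theta_i)_{jj}$ and $|y^i_j|\le(\Theta_i)_{jj}|f^i_j|^k$. This proves the hypothesis for $h=i$, as well as $|H^iE^ie^i|\le\|H^i\Theta_i^{1/2}\|\beta_i|x|$.

Next, $|s|+\mathbf 1\{|b^i_j|\le|s|\}\le\Omega_{ij}(1+|s|/\rho)^2$. Hence \eqref{eq:taylor} implies
\begin{align*}
|\Omega_i^{-1/2}y^i|^2&\le8\Lambda^2\textstyle\sum_j\Omega_{ij}\big((f^i_j)^{2k}+\rho^{-4}(f^i_j)^{2k+4}\big)\\
&\le8\Lambda^2(N_{i,k}+\rho^{-4}N_{i,k+2})|x|^2/r^2,
\end{align*}
because all monomials involved have degree at least two. Finally, $|f^{l+1}-Kx|\le da|x|^2$, and \eqref{eq:error} with $i=l+1$ yields the claim.
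\end{proof}

The degrees of all these polynomials depend only on $k$ and $l$, so \eqref{eq:eps} is computable in polynomial time. Each of the two theorems gives a verifier: try $r=1,\frac12,\frac14,\dots$ down to $1/n$, and apply Lemma~\ref{lem:gain} to the largest $r$ with $\varepsilon\le\varepsilon_0$. If there is none, or if $A_K$ violates Assumption~\ref{as:plant}, return zero. Both verifiers bound the overshoot.

\subsection{Conservatism at polynomial cost}
For the lower bound on the conservatism of general verifiers, we use the following hypothesis.

\begin{assumption}[CLWE]\label{as:clwe}
Let $m\to\infty$ with $n$ polynomially bounded in $m$. Draw a uniform unit vector $s\in\bbR^m$ and, independently, $a_j\sim\calN(0,I_m)$ and $e_j\sim\calN(0,1)$ for $j=1,\dots,n$. Given the pairs $(a_j,\theta_j)$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the \emph{planted} case $\theta_j=m\,a_j^\top s+e_j \bmod 2\pi$ from the \emph{null} case of independent uniform $\theta_j\in[0,2\pi)$.
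\end{assumption}

This is the problem of \cite{bruna} with parameters $\gamma=m/\sqrt{2\pi}$ and $\beta=1/\sqrt{2\pi}$. Its hardness is supported by a quantum reduction from worst-case lattice problems \cite{bruna}. See \cite{gupte} for a classical reduction from learning with errors.

\begin{theorem}[Certifiable radius]\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:nn} hold, and set $r_k=\sqrt d\,(d/n)^{1/(2k)}$. Each of the following statements holds w.h.p.
\begin{enumerate}
\item[(i)] The ROA contains a ball of radius $r\gtrsim\sqrt d$.
\item[(ii)] Sector-slope tests accept only radii $r\lesssim\sqrt{d/n}$. For $l=1$, the diagonal circle criterion attains $r\gtrsim\sqrt{d/n}$.
\item[(iii)] If $\varphi$ is analytic, the kernel verifier returns $r\gtrsim1$.
\item[(iv)] If $\varphi$ has order $k$ and $p$ exceeds a constant $p_0(k,l)$, the Taylor verifier returns $r\gtrsim r_k$.
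\item[(v)] Let $\varphi$ have order $k$, let Assumption~\ref{as:clwe} hold, and fix $\nu>0$ and any verifier. If $n_u\ge d^c$ for some fixed $c>0$, or if the verifier bounds the overshoot, then it returns $r\le n^\nu r_k$.
\end{enumerate}
\end{theorem}

Parts (i), (ii) and (v) are proved in the next section. Parts (iii) and (iv) are proved in Appendices~\ref{app:kernel} and~\ref{app:taylor}.

\section{Stability analysis}\label{sec:analysis}
\subsection{The true region of attraction}
We begin with three lemmas, whose proofs are in Appendix~\ref{app:lemmas}. They hold on one event of high probability, simultaneously for all weights that obey \eqref{eq:lazy}, and they do not use $H^0=K$. For $0<\rho\le1$, we write $\psi=\rho^{1/4}+\tau$.

\begin{lemma}\label{lem:typical}
The following bounds hold, where $h\ge1$.
\begin{enumerate}
\item[(a)] $\tau\|W^0\|,\|W^h\|\lesssim1$, $\|H^{i,h}-\bar H^{i,h}\|\lesssim\tau$ and $\|H^{i,0}-\bar H^{i,0}\|\lesssim1$. For all $x$, $|v^i|\lesssim|x|/\tau$ and $|v^i-\bar v^i|\lesssim|x|$.
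\item[(b)] All $|b^i_j|$ exceed $n^{-2}$, and $\#\{j\mid|b^i_j|\le\delta\}\lesssim n\delta+1$ for all $\delta>0$.
\item[(c)] For $s\ge d$, every submatrix with at most $s$ rows and $s$ columns has norm $\lesssim\sqrt{s/n}$ in $H^{i,h}$, and norm $\lesssim\sqrt{s/d}$ in $H^{i,0}$.
\item[(d)] All $n_u$ singular values of $\bar G$ and all $d$ singular values of $\tau D^l\bar H^{l,0}$ are $\gtrsim1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:secant}
If $|v|,|v'|\lesssim\sqrt n\rho$, then $\phi^i(v)-\phi^i(v')=(D^i+E)(v-v')$ for a diagonal $E$ with $\|E\|\le2\Lambda$ and
\[
\|H^iE\|,\quad\tau\|EH^{i,0}\|,\quad n^{-1/2}\|E\|_F\ \lesssim\ \psi .
\]
\end{lemma}

\begin{lemma}\label{lem:true}
If $|x|\le\sqrt d\rho$, then $|\NN(x)-H^0x|\lesssim\psi|x|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $\rho=(\log n)^{-C}$ with $C$ large, and combine Lemmas~\ref{lem:true} and~\ref{lem:gain}.
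\end{proof}

\subsection{Limits of sector and slope multipliers}
Lemma~\ref{lem:true} rests on cancellations between neurons. A sector-slope test must also allow for gains that remove these cancellations.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\delta=\tau(\log n)^C$ with $C$ large, and suppose that a radius $r\ge2\delta$ is accepted. Put $\Delta_j=\phi^1_j(\delta)/\delta-\varphi'(b^1_j)$. Since $\varphi$ is not affine, there is a smooth compactly supported $\vartheta$ with $\int\varphi\vartheta''\ne0$ and $|\vartheta|$ below the standard normal density. Therefore
\begin{align*}
\bbE|\Delta_j|&\ge\Big|\int\varphi(b)\Big(\frac{\vartheta(b-\delta)-\vartheta(b)}{\delta}+\vartheta'(b)\Big)\mathrm db\Big|\\
&=\frac\delta2\Big|\int\varphi\vartheta''\Big|+O(\delta^2).
\end{align*}

Fix a unit vector $y$ in the range of $B$. Let $g=\bar G^\top B^\top y$, $q=g/|g|$ and $y'=B\bar Gq$. By Lemma~\ref{lem:typical}, $y^\top y'=|g|\gtrsim1$ and $|y'|\lesssim1$. The vectors $\alpha=(\bar W^1)^\top q$ and $\alpha'=\bar W^0y$ are independent Gaussian vectors, independent of $b^1$. Define
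\[
E=\diag\big(\Delta_j\mathbf 1\{\Delta_j\alpha_j\alpha_j'>0\}\big),\qquad\mu=\alpha^\top E\alpha'.
\]
Then $\mu$ has mean $\bbE|\Delta_j|/(\pi\tau)$ and variance $O(1/d)$. So w.h.p.\ $\mu\ge c\delta/\tau$ for a constant $c>0$.

Write $\bar W^1=q\alpha^\top+U$ and $\bar W^0=\alpha'y^\top+V$. Given $\bar G$, the Gaussian matrices $U$ and $V$ are independent of each other and of $\alpha,\alpha',E$. In
\[
B\bar H^1E\bar W^0=\mu y'y^\top+y'\alpha^\top EV+B\bar GUE\bar W^0,
\]
the last two terms are thus $\Ot(1)$ by inequality \eqref{eq:gauss} of the appendix. Passing to the trained weights adds $\Ot(1)$ by Lemma~\ref{lem:typical}(a).

W.h.p., all rows of $\bar W^0$ have norm at least $3/4$. By \eqref{eq:lazy}, only $\Ot(d)$ rows of $W^0$ have norm below $1/2$. We set the corresponding entries of $E$ to zero, which adds another $\Ot(1)$ by Lemma~\ref{lem:typical}(c). For every other neuron of the first layer, the interval of the test contains $\delta$. Hence the linear gains $D^1+E,D^2,\dots,D^l$ are secant slopes through the origin or limits of such slopes, and they obey all sector and slope bounds. The resulting closed-loop matrix is
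\[
A_K+BH^1EW^0=\mu y'y^\top+\Ot(1).
\]
Let $x$ lie in the cone $|y^\top x|\ge|g||x|/(4|y'|)$. For large $C$, its successor $x_+$ satisfies $|y^\top x_+|\ge\frac12\mu|g||y^\top x|$ and $|x_+|\le2\mu|y'||y^\top x|$. So the cone is invariant and the trajectory from $y$ diverges. This contradicts Definition~\ref{def:test}.

Now let $l=1$, $\delta=\tau(\log n)^{-C}$ and $\Theta=\Lambda\diag(\delta+\mathbf 1\{|b^1_j|\le\delta\})$. On the box $|v^1_j|\le\delta$, we have the sector bounds $|z^1_j|\le\Theta_{jj}|v^1_j|$. The diagonal multiplier $\Theta^{-1}$ turns them into $|\Theta^{-1/2}z^1|\le|\Theta^{1/2}W^0x|$. This single constraint implies $|u-Kx|\le\varepsilon|x|$ with
\[
\varepsilon=\|W^1\Theta^{1/2}\|\|\Theta^{1/2}W^0\|\lesssim(\sqrt\delta+\tau)^2/\tau,
\]
by Lemma~\ref{lem:typical}(a)--(c). For large $C$, we get $\varepsilon\le\varepsilon_0$, and the proof of Lemma~\ref{lem:gain} and the S-lemma show that the LMI of the circle criterion is feasible. Since $\|W^0\|_{\rm row}\lesssim1$, the box constraint holds on a ball of radius $\gtrsim\tau$.
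\end{proof}

\subsection{Limits of polynomial-time verifiers}
We now turn CLWE samples into a controller. Choose $m=\lfloor n^{c'}\rfloor$ with $c'>0$ so small that $m<d$, $m^5\le n^\nu$ and $m^4\tau^{1/(4k)}\le1$. If $n_u\ge d^c$, we also require $m\le n_u$. Set $m'=\min\{m,n_u\}$ and
\[
\omega=(m^3\tau)^{-1/k},\quad\rho=(m+2)/\omega,\quad r=\sqrt d\rho .
\]
Then $r\le n^\nu r_k$ and $\psi\lesssim m^{-3}$.

Draw all $b^i$ and $\bar W^2,\dots,\bar W^l$ as in Assumption~\ref{as:nn}, and draw $\widehat W^1$ with the law prescribed there for $\bar W^1$. Let $M=(I-A_K)^{-1}B$. Assumption~\ref{as:plant} implies that $I-A_K$ and its inverse are $\Ot(1)$. By Lemma~\ref{lem:typical}(d), a singular value decomposition thus gives orthonormal vectors $q_o$ and orthonormal vectors $y_o$ with
\[
M\bar Gq_o=\lambda_oy_o,\qquad1\lesssim\lambda_o\lesssim1,\qquad o=1,\dots,m'.
\]
Let $Q=[q_1\ \cdots\ q_{m'}]$. We rotate the state space so that the $y_o$ are the first unit vectors. This does not affect the Gaussian law of the first weight matrix.

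Extend each sample $a_j$ to $\bbR^d$ by fresh standard normal entries, extend $s$ by zeros, and take $a_j^\top/\sqrt d$ as the $j$-th row of $\bar W^0$. Fix disjoint sets $I_1,\dots,I_{m'}$ of $\lfloor n/m\rfloor$ neurons each, and a phase $\chi$ with $e^{\ii\chi}\ii^{k+1}\kappa=-|\kappa|$. For $j\in I_o$, let $\alpha_j=(q_o^\top\widehat W^1)_j$, and use fresh randomness to draw a sign $\sigma_j$ with mean
\[
\sin(a_{j,o})\sin(\theta_j+\omega b^1_j+\chi).
\]
Let $\Gamma\in\bbR^{m'\times n}$ have the entries $\Gamma_{oj}=\sigma_j|\alpha_j|-\alpha_j$ for $j\in I_o$, and zeros elsewhere. Finally, set
\[
\bar W^1=\widehat W^1+Q\Gamma .
\]
This only resets the sign of one component of each selected column. In the null case, the $\sigma_j$ are uniform and independent of each other and of all Gaussian data, so the network has exactly the law of Assumption~\ref{as:nn}. In the planted case, the signs create a localized vector field, which we compute in Appendix~\ref{app:field}.

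\begin{lemma}\label{lem:field}
Let $\xi=\omega x/\sqrt d-ms$ and $\Psi_o(\xi)=e^{-(1+|\xi|^2)/2}\sinh\xi_o$ for $o\le m'$. In the planted case, w.h.p.\ and uniformly on $\calB_r$, both $\Gamma\bar w^1$ and $\Gamma\bar z^1$ equal $\eta\Psi(\xi)+\Ot(\sqrt m\,r)$, where $\eta/(mr)$ lies between two positive constants.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(v)]
We train the constructed network and run the verifier. We answer ``null'' if $H^0=K$, the bounds \eqref{eq:lazy} hold, and the returned radius is at least $r$. It suffices to show that this answer has probability $o(1)$ in the planted case. By Assumption~\ref{as:clwe}, the same is then true in the null case, where the training succeeds w.h.p.

So consider the planted case with successful training. Let a prime denote the trained network with $W^1$ replaced by $W^1-Q\Gamma$. It obeys \eqref{eq:lazy} with respect to the initialization that uses $\widehat W^1$. That initialization is exactly Gaussian, so Lemmas~\ref{lem:typical}--\ref{lem:true} apply to the primed network. By \eqref{eq:identity},
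\[
\NN(x)-Kx=\sum_{i\ge1}H'^iz'^i+GQ\Gamma z^1+\sum_{i\ge2}H'^i(z^i-z'^i).
\]
Let $x\in\calB_r$. The first sum is $\Ot(\psi r)$ by Lemma~\ref{lem:true}. Each column of $\Gamma$ is $\Ot(n^{-1/2})$, so $\|\Gamma\|\lesssim1$, and $\|\Gamma E\|\lesssim\psi$ for the matrices $E$ of Lemma~\ref{lem:secant}. As $|v^1-\bar v^1|\lesssim r$ and $|\Psi|\le1$, Lemma~\ref{lem:field} gives $\Gamma z^1=\Gamma\bar z^1+\Ot(\psi r)$ and $|\Gamma w^1|\lesssim mr$. Since $v^2-v'^2=Q\Gamma w^1$, we get $|v^i-v'^i|\lesssim mr\le\sqrt n\rho$. The last sum is therefore $\Ot(\psi mr)$ by Lemma~\ref{lem:secant}. Together with $\|G-\bar G\|\lesssim\tau$, this shows
\begin{equation}\label{eq:planted}
\NN(x)-Kx=\bar GQ\Gamma\bar z^1+\Ot(r/m^2).
\end{equation}

Take the state $x_0\in\calB_r$ for which $\xi$ is the first unit vector. By \eqref{eq:planted} and Lemma~\ref{lem:field}, $|x_1|\gtrsim mr\ge m|x_0|$. Hence a verifier that bounds the overshoot returns less than $r$.

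Now let $m'=m$. The equilibria of the loop are the zeros of $\Phi=M(\NN(x)-Kx)-x$. Split $\xi=(\xi_{\rm I},\xi_{\rm II})$ and $\Phi=(\Phi_{\rm I},\Phi_{\rm II})$ after the first $m$ coordinates, and consider the set $|\xi_{\rm I}|,|\xi_{\rm II}|\le1$. On it, $0<|x|\le r$ and
\begin{align*}
\Phi_{\rm I}&=\eta\diag(\lambda_o)\Psi(\xi)+\Ot(\sqrt m\,r),\\
\Phi_{\rm II}&=-r\xi_{\rm II}/(m+2)+\Ot(r/m^2).
\end{align*}
Since $\xi_o\sinh\xi_o\ge\xi_o^2$, we have $\xi_{\rm I}^\top\Phi_{\rm I}>0$ for $|\xi_{\rm I}|=1$. Moreover, $\xi_{\rm II}^\top\Phi_{\rm II}<0$ for $|\xi_{\rm II}|=1$. Map $\xi$ to the projection of $(\xi_{\rm I}-\Phi_{\rm I},\xi_{\rm II}+\Phi_{\rm II})$ onto the product of the two unit balls. Brouwer's theorem gives a fixed point. The two inequalities exclude the boundary, so $\Phi=0$ there. Thus $\calB_r$ contains a second equilibrium, and every verifier returns less than $r$.
\end{proof}

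\section{Examples}\label{sec:examples}
Table~\ref{tb:radii} evaluates Theorem~\ref{thm:main} for common activations. In every row, the true radius is $\gtrsim\sqrt d$. The first two entries of the last column require $p>p_0(k,l)$, and they are optimal under the conditions of part~(v).

\begin{table}[h]
\centering
\caption{Certified radii up to logarithmic factors}\label{tb:radii}
\begin{tabular}{c|ccc}
activation & type & sector-slope & this paper\\\hline
ReLU, leaky ReLU & $k=1$ & $\le\sqrt{d/n}$ & $d\,n^{-1/2}$\\
ELU, softsign & $k=2$ & $\le\sqrt{d/n}$ & $d^{3/4}n^{-1/4}$\\
$\tanh$, softplus, GELU & analytic & $\le\sqrt{d/n}$ & $1$\\\hline
\end{tabular}
\end{table}

Consider one hidden layer. In our model, dynamic and full-block multipliers then improve on the diagonal circle criterion by at most logarithmic factors. For ReLU, under the conditions of parts (iv) and (v), this criterion already has the best possible dependence on the width, and it misses the best efficient verifier by a factor $\sqrt d$. For ELU the factor is $(nd)^{1/4}$, and for $\tanh$ it is at least $\sqrt{n/d}$.

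\section{Conclusion}\label{sec:conclusion}
For wide NN controllers near a Gaussian initialization, we separated two sources of conservatism. Neuron-wise sector and slope bounds limit the certified radius to $\sqrt{d/n}$ for all activations considered. A jump in the $k$-th derivative limits all efficient methods to $\sqrt d\,(d/n)^{1/(2k)}$, given the CLWE assumption and our condition on inputs or overshoot. This radius is attained for sufficiently wide networks. Analytic activations admit certificates that depend on the width only logarithmically.

The results are asymptotic, and we have not optimized $p_0$ or the logarithmic factors. Bias-free networks, training far from the initialization, and the remaining factor $\sqrt d$ for analytic activations are left for future work.

\appendix

\subsection{Proofs of Lemmas \ref{lem:typical}--\ref{lem:true}}\label{app:lemmas}
Let $Z$ have independent standard normal entries, and let $P,Q$ be independent of $Z$. By \cite[Props.~10.1 and~10.3]{hmt}, with probability at least $1-e^{-t^2/2}$,
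\begin{equation}\label{eq:gauss}
\|PZQ\|\le\|P\|_F\|Q\|+\|P\|\|Q\|_F+t\|P\|\|Q\|.
\end{equation}
Unless stated otherwise, we use it with $t=\log n$.

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
(a) The bounds on the weights follow from \eqref{eq:gauss} and \eqref{eq:lazy}. The other bounds follow by exchanging one weight matrix at a time, since $\phi^i$ is $\Lambda$-Lipschitz.

(b) The first claim is a union bound. For the second, apply Markov's inequality at the $O(\log n)$ dyadic values of $\delta$ between $1/n$ and $1$.

(c) For $h\ge0$, write $\bar H^{i,h}=P\bar W^h$, where $P=\Ot(1)$ is independent of $\bar W^h$. There are $n^{O(s)}$ submatrices. Apply \eqref{eq:gauss} to each of them with $t=C\sqrt{s\log n}$. By (a) and $s\ge d$, training preserves the resulting bounds.

(d) As $\varphi$ is not constant, there is a $c>0$ such that w.h.p.\ each $D^i$ has at least $cn$ entries of modulus at least $c$. A standard Gaussian matrix with at least $cn$ rows and at most $d$ columns w.h.p.\ has smallest singular value at least $\sqrt{cn}/2$ \cite[Theorem~4.6.1]{vershynin}. By rotation invariance, this applies to one layer after the other, starting from the output for $\bar G$ and from the input for $D^l\bar H^{l,0}$.
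\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secant}]
Let $E_{jj}$ be the average of $\varphi'(b^i_j+\cdot)-\varphi'(b^i_j)$ between $v_j$ and $v_j'$, or zero if they coincide. Let $I$ be the set of all $j$ with $|b^i_j|\le\sqrt\rho$ or $\max\{|v_j|,|v_j'|\}>\sqrt\rho$. Then $\#I\lesssim n\sqrt\rho+1$. Outside $I$, \eqref{eq:slope} gives $|E_{jj}|\le\Lambda\sqrt\rho$. On $I$, use $|E_{jj}|\le2\Lambda$ and Lemma~\ref{lem:typical}(c) with $s=\max\{d,\#I\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:true}]
Lemma~\ref{lem:secant} with $v'=0$ gives $\bar z^i=E\bar v^i$. Inserting \eqref{eq:identity}, we obtain $|\bar z^i|\lesssim\psi|x|/\tau$ by induction over $i$.

Write $\bar H^i=P\bar W^i$, where $P$ has at most $d$ rows. For fixed $x$, both $P$ and $\bar z^i$ are independent of $\bar W^i$. We apply \eqref{eq:gauss} with $t=C\sqrt{d\log n}$ at the $n^{O(d)}$ points of an $n^{-5}$-net of the set $n^{-3}\le|x|\le\sqrt d$. At these points, $|\bar H^i\bar z^i|\lesssim\tau|\bar z^i|$. Both sides have Lipschitz constant $\Ot(\sqrt n)$ in $x$, so $|\bar H^i\bar z^i|\lesssim\psi|x|$ on the whole set. For $|x|<n^{-3}$, Lemma~\ref{lem:typical} gives $|\bar v^i_j|<|b^i_j|$, and \eqref{eq:slope} yields $|\bar z^i|\le\Lambda|\bar v^i|^2\lesssim\tau|x|$.

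For the trained network, Lemma~\ref{lem:secant} gives
\[
H^iz^i-\bar H^i\bar z^i=H^iE(v^i-\bar v^i)+(H^i-\bar H^i)\bar z^i=\Ot(\psi|x|).
\]
Summing over $i$ and using \eqref{eq:identity} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(iii)}\label{app:kernel}
We factor $S^i=F^i(F^i)^\top$ and $R^i=Z^i(Z^i)^\top$, where the rows of the factors lie in Hilbert spaces. Namely, $F^1=rW^0$ and
\begin{align*}
Z^i_j&=\textstyle\bigoplus_{q\ge2}2^{q/2}(D^i_q)_{jj}(F^i_j)^{\otimes q},\\
F^{i+1}&=W^i\big[\sqrt2D^iF^i\ \ Z^i\big].
\end{align*}
Let $r$ be a power of two of order $(\log n)^{-C}$. We show by induction, with implied constants independent of the large number $C$, that
\[
\|\bar F^i\|_{\rm row}\lesssim r,\quad\|\bar F^i\|\lesssim r/\tau,\quad\|F^i-\bar F^i\|\lesssim r.
\]
This holds for $i=1$. If it holds for $i$, all rows of $F^i$ and $\bar F^i$ have norm at most $1/2$, as Theorem~\ref{thm:kernel} requires. By the Schur product theorem, the row-wise tensor product of two matrices $F,F'$ has norm at most $\|F\|\|F'\|_{\rm row}$. Exchanging one tensor factor at a time and summing over $q$, we find
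\[
\|\bar Z^i\|_{\rm row}\lesssim r^2,\quad\|\bar Z^i\|\lesssim r^2/\tau,\quad\|Z^i-\bar Z^i\|\lesssim r^2.
\]
The matrix $\bar W^i$ is independent of $\bar F^i$ and $\bar Z^i$. So \eqref{eq:gauss}, applied to each row, gives the first bound for $i+1$. The other two follow from $\|W^i\|\lesssim1$ and \eqref{eq:lazy}.

Applying \eqref{eq:gauss} to $\bar H^i\bar Z^i=P\bar W^i\bar Z^i$ yields
\[
\|\bar H^i\bar Z^i\|\lesssim n^{-1/2}\big(\sqrt d\,r^2/\tau+\sqrt n\,r^2\big)\lesssim r^2.
\]
By Lemma~\ref{lem:typical}(a), also $\|H^iZ^i\|\lesssim r^2$. Hence $\varepsilon\lesssim r$, and $\varepsilon\le\varepsilon_0$ for large $C$. \qed

\subsection{Proof of Theorem \ref{thm:main}(iv)}\label{app:taylor}
Here, $\lesssim_d$ denotes an inequality up to a power of $d$ whose exponent depends only on $k$ and $l$. Let $r$ be a power of two of order $r_k(\log n)^{-C}$. For large $p$, we have $r\le1$, $\tau^2\le\rho$, $n\rho\ge\sqrt n$ and $\sqrt n\,r^k\lesssim_d1$.

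\emph{Coefficients.} Collect the coefficients of $f^i$ in a matrix with one row per neuron. We claim that the rows of the initial matrix are $\lesssim_d1$, and that training changes the matrix by $\lesssim_d1$ in Frobenius norm. This holds for $i=1$. The map $T^i$ acts row by row, and on such rows its values and its Lipschitz constant are $\lesssim_d1$. It thus preserves both bounds. Multiplication with the weights preserves the first bound by \eqref{eq:gauss}, and the second because $\|W^i\|$ and $\sqrt n\|W^i-\bar W^i\|$ are $\lesssim_d1$. Hence $a\lesssim_d1$.

\emph{Propagated errors.} If $r\le\delta_h\lesssim_dr$, then $\trace\Theta_h\lesssim_dnr$. Split $\Theta_h^{1/2}$ into its entries with $|b^h_j|\le\delta_h$ and the remaining entries, which are $\lesssim_d\sqrt r$. Lemma~\ref{lem:typical} then shows that $\|H^{i,h}\Theta_h^{1/2}\|_{\rm row}$ and $\|H^h\Theta_h^{1/2}\|$ are $\lesssim_d\sqrt r$. The same holds for $\|\Theta_i^{1/2}H^{i,h}\Theta_h^{1/2}\|$ once $\delta_i\lesssim_dr$. By induction over $i$, we obtain in turn
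\[
\delta_i\lesssim_dr,\quad\beta_i\lesssim_d1,\quad\zeta_i\lesssim_d1+\sqrt n\,r^{k-1/2}\lesssim_dr^{-1/2}.
\]
So the first line of \eqref{eq:eps} is $\lesssim_d\sqrt r$.

\emph{Main term.} Since $\bbE\,\Omega_{ij}=O(\rho)$, w.h.p.\ $\trace\Omega_i\lesssim n\rho$, and hence $\|\Omega_i\|_F\lesssim\sqrt{n\rho}$. Inequality \eqref{eq:gauss}, applied to $\bar W^l$, and Lemma~\ref{lem:typical}(a) give $\|H^i\Omega_i^{1/2}\|\lesssim\sqrt\rho+\tau\lesssim\sqrt\rho$.

Let $\ell_j^\top$ be the rows of $H^{i,0}$, and let $q\in\{k,k+2\}$. Given all $b^h$ and $\bar W^0,\dots,\bar W^{i-2}$, the $\bar\ell_j$ are independent with law $\calN(0,\Sigma_i)$, where $\Sigma_1=I/d$ and $\Sigma_{i+1}=\frac1n\sum_j\varphi'(b^i_j)^2\bar\ell_j\bar\ell_j^\top$. With $c_\varphi=\bbE\varphi'(b^1_1)^2$, Chebyshev's inequality and induction give $\|\Sigma_i-c_\varphi^{i-1}I/d\|\lesssim_dn^{-1/2}$.

The form $\sum_j\Omega_{ij}(\bar\ell_j^\top y)^{2q}$ has conditional mean $(2q-1)!!\,\trace(\Omega_i)(y^\top\Sigma_iy)^q$. Again by Chebyshev's inequality, all its coefficients deviate from their means by $\lesssim_d\|\Omega_i\|_F$. Training changes them by $\lesssim_d\sum_j\Omega_{ij}|\ell_j-\bar\ell_j|\lesssim_d\|\Omega_i\|_F$. Moreover, $[f^i_j(ry)^{2q}-(r\ell_j^\top y)^{2q}]\lesssim_dr^{2q+1}$. In the definition of $N_{i,q}$, we now choose
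\[
c=(2q-1)!!\,\trace(\Omega_i)\,c_\varphi^{q(i-1)}\rho^{2q}\lesssim n\rho^{2q+1}.
\]
The bracket is then $\lesssim_dn\rho^{2q+1}\big(r+(n\rho)^{-1/2}\big)$. For $p>p_0(k,l)$, this gives $N_{i,q}\lesssim n\rho^{2q+1}$. The second line of \eqref{eq:eps} is therefore
\[
\lesssim r^{-1}\sqrt\rho\,\big(n\rho^{2k+1}\big)^{1/2}=\rho^k/\tau=(r/r_k)^k,
\]
with an implied constant independent of $C$. For large $p_0$ and $C$, both lines of \eqref{eq:eps} are at most $\varepsilon_0/2$, and Lemma~\ref{lem:gain} applies. \qed

\subsection{Proof of Lemma \ref{lem:field}}\label{app:field}
We condition on $s$ and on the data that determine $\bar G$. The neurons of the first layer then contribute independent terms. Consider one neuron in $I_o$, drop its index, and put $v=a^\top x/\sqrt d$, so that $\bbE v^2\le\rho^2$.

Let $\gamma$ be the standard normal density. The function $b\mapsto\varphi(b+v)\gamma(b)$ is $C^{k-1}$, and its $k$-th derivative jumps by $\kappa\gamma(v)$ at $b=-v$. Its piecewise derivative of order $k+1$ has total variation $O(1+|v|)$. Integrating by parts $k+2$ times gives
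\begin{multline*}
\int e^{\ii\omega b}\varphi(b+v)\gamma(b)\,\mathrm db\\
=\Big(\frac{\ii}{\omega}\Big)^{k+1}\Big(\kappa\gamma(0)e^{-\ii\omega v}+O\Big(v^2+\frac{1+|v|}{\omega}\Big)\Big).
\end{multline*}
Averaging over the noise in $\theta$ contributes a factor $e^{-1/2}$. By the choice of $\chi$, and since $\omega v-m\,a^\top s=a^\top\xi$,
\[
\bbE\big(\sigma\varphi(b+v)\big)=\frac{|\kappa|\gamma(0)}{\sqrt e\,\omega^{k+1}}\Big(\bbE\big(\sin(a_o)\sin(a^\top\xi)\big)+O(\rho)\Big).
\]
The expectation on the right equals $\Psi_o(\xi)$. The quantities $\bbE(\sigma\varphi(b))$ and $\bbE(\sigma\varphi'(b)v)$ involve the Gaussian characteristic function and its gradient only at points of norm at least $m-1$. They are thus smaller than every power of $n$. The variable $\alpha$ is centered and independent of $(a,b,\sigma)$, with $\bbE|\alpha|=\sqrt{2/(\pi n)}$. So the $o$-th entries of $\Gamma\bar w^1$ and $\Gamma\bar z^1$ both have mean $\eta(\Psi_o(\xi)+O(\rho))$, where
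\[
\eta=\Big\lfloor\frac nm\Big\rfloor\sqrt{\frac{2}{\pi en}}\,\frac{|\kappa|\gamma(0)}{\omega^{k+1}}.
\]
As $\omega^{-k}=m^3\tau$ and $\sqrt d/\omega=r/(m+2)$, the number $\eta$ is of exact order $mr$, and $\eta\rho=O(r)$.

Each summand is at most $4\Lambda|\alpha||v|$ in modulus, and so has sub-exponential norm $O(\rho/\sqrt n)$. By Bernstein's inequality \cite[Theorem~2.8.1]{vershynin}, an entry deviates from its mean by more than $C\rho(\sqrt t+t/\sqrt n)$ with probability at most $2e^{-t}$. We take $t=C'd\log n$ and a union bound over all $o$ and an $(r/n^2)$-net of $\calB_r$. All deviations on the net are then $\Ot(\sqrt d\rho)=\Ot(r)$. The entries and their means have Lipschitz constant $\Ot(n)$, so this extends to $\calB_r$. There are at most $m$ entries, which proves the lemma. \qed

\end{document}
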